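\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title[Aperiodic Sources with Minimal Block Variance]{The Fibonacci Word Has Minimal Asymptotic Block Variance among Aperiodic Ergodic Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghezzi and Baldacci measure the evenness of a cycle by the variance of the distance from a random position to the next instance of the same symbol. We apply this measure to blocks of $L$ consecutive symbols, and ask how small the resulting variance $\sigma_L^2$ can stay if the sequence is not periodic. For every aperiodic stationary ergodic sequence over a finite alphabet we prove
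$$\limsup_{L\to\infty}\frac{\sigma_L^2}{L^2}\ \ge\ \frac{3\sqrt5-5}{10}=0.1708\ldots$$
Equality holds exactly for the aperiodic morphic images of the Fibonacci word, and in all other cases the upper limit is at least $0.175$. No assumption is made on entropy or complexity. The same constant is sharp for long primitive cycles, at block lengths that are large but far below the period. There it is approached by the output of the Euclidean Sequencing Algorithm on consecutive Fibonacci numbers.
\end{abstract}

\maketitle

\section{Introduction}

A cycle is a finite list of symbols written around a circle. From each position one can count the steps to the next instance of the same symbol. Ghezzi and Baldacci \cite{GB} pool these distances, over all symbols, into one distribution and study its moments. Their round trip lemma says that the mean equals the number of symbols. Their Euclidean Sequencing Algorithm (ESA) minimizes the variance for two symbols with given multiplicities.

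The optimality condition in \cite{GB} involves only the first division of Euclid's algorithm, so visibly uneven cycles can satisfy it too (Example \ref{ex}). The later divisions come into view if the cycle is read through a window of length $L$ and each block in the window is treated as a symbol. The mean distance then becomes the number $p(L)$ of distinct blocks, and we obtain a variance $\sigma_L^2$ for every $L$.

Once $L$ reaches the period, this variance is zero. Our question concerns the other lengths: \emph{how small can the variance stay while the sequence has not begun to repeat, and which sequences keep it smallest?} In the limit of an infinite period we give a complete answer. The variance must repeatedly reach about $0.1708\,L^2$, and the only sequences that do no worse are built by the ESA recursion with all quotients equal to one.

For $L=1$, minimizing the variance with given multiplicities is the response time variability problem of Corominas, Kubiak and Moreno \cite{CKM}. For growing $L$, the corresponding question about the mean was settled by Morse and Hedlund \cite{MH}: an aperiodic sequence has $p(L)\ge L+1$, with equality for all Sturmian sequences.

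The closest work on growing $L$ concerns extreme values. The largest distance governs the recurrence quotient. Among Sturmian sequences this is smallest for the Fibonacci word \cite{MH,Cassaigne}, and Rauzy \cite{Rauzy} conjectured the same among all aperiodic sequences; see also \cite{AB}. Ferenczi \cite{Ferenczi} studies the smallest block frequency, and Kupsa \cite{Kupsa} the shortest return times in Sturmian subshifts. A bound on an extreme value does not give a sharp bound on the variance, because the extreme may be rare and because the mean is subtracted. In particular, sequences with many blocks, whose distances are all large, are still competitors in our problem. To our knowledge the variance problem has not been considered before.

Several of our tools are classical. The round trip lemma is a case of Kac's formula \cite{Kac}. We use Rauzy graphs \cite{Rauzy}, their Euclidean evolution in the Sturmian case \cite{AR}, and block frequencies as flows on them, as in \cite{Berthe}. Graphs with two loops are a standard starting point for sequences of low complexity \cite{Heinis,CP}. The idea that repeated splitting cannot keep pieces nearly equal is due to de Bruijn and Erd\H{o}s \cite{BE}. Section \ref{sec:split} proves a mean square version of it and strengthens that version by conservation of flow.

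\subsection{Contributions of this paper}

Throughout, let
$$\varphi:=\frac{1+\sqrt5}{2},\qquad \gamma:=\frac{\varphi^2}{\sqrt5}-1=\frac{3\sqrt5-5}{10},\qquad c:=\frac7{40}.$$
Our results concern \emph{sources} over a finite alphabet (Definition \ref{def:source}). These include all stationary ergodic sequences.
\begin{itemize}
\item Every aperiodic source has $\limsup\sigma_L^2/L^2\ge\gamma$.
\item Equality holds exactly for the aperiodic morphic images of the Fibonacci word. No source has an upper limit strictly between $\gamma$ and $c$.
\item For long primitive cycles over a fixed alphabet, $\gamma$ is the sharp threshold over long finite ranges of $L$ far below the period. It is approached by ESA cycles.
\end{itemize}

Section \ref{sec:not} fixes the notation, and Section \ref{sec:mean} bounds the variance in terms of frequencies. Section \ref{sec:split} shows that a small variance forces few blocks. Section \ref{sec:euclid} computes the variance along the Euclidean algorithm. Section \ref{sec:opt} proves the main result, Theorem \ref{th:main}, and Section \ref{sec:app} applies it to second moments and to finite cycles.

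\section{Notation and definitions}\label{sec:not}

Let $X=(X_j)_{j\in\mathbb Z}$ be a stationary random sequence over a finite alphabet $\mathcal A$. The \emph{frequency} $f(w)$ of a word $w$ is the probability that $w$ occurs at position $0$. An \emph{$L$-block} is a word of length $L$ with positive frequency. Let $p(L)$ be the number of $L$-blocks, and let $s(L):=p(L+1)-p(L)$.

\begin{definition}\label{def:source}
The sequence $X$ is a \emph{source} if every block almost surely occurs in it.
\end{definition}

By stationarity, every block of a source occurs infinitely often in both directions. Every ergodic $X$ is a source. In particular, a cycle read from a uniformly random origin is a source. A source that is not of this last kind is \emph{aperiodic}.

\begin{definition}
Let $\Delta_j^L$ be the distance from $j$ to the next occurrence of the $L$-block that starts at $j$. The \emph{second moment} and the \emph{variance} at length $L$ are
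$$\M_2(L):=\E(\Delta_0^L)^2,\qquad \sigma_L^2:=\operatorname{Var}\Delta_0^L.$$
Both may be infinite. For a cycle and $L=1$ they are the quantities of \cite{GB}.
\end{definition}

\begin{example}\label{ex}
For multiplicities $[18,14]$ the ESA returns $(((01)^30)^201)^2$. This cycle and $(001)^4(01)^{10}$ both have the minimal value $\sigma_1^2=1/4$. The block $00$ has distances $7,9,7,9$ in the first and $3,3,3,23$ in the second. The values of $\sigma_2^2$ are $31/8$ and $105/8$.
\end{example}

The \emph{Rauzy graph} $G_L$ has the $L$-blocks as vertices. Each $(L+1)$-block is an edge from its prefix to its suffix. For a source, $G_L$ is strongly connected. The frequency of a vertex is the total frequency of its outgoing edges, and also of its incoming edges. A vertex is \emph{right special} if it has more than one outgoing edge, \emph{left special} if it has more than one incoming edge, and \emph{special} in either case.

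If $s(L)=0$, then $G_L$ is a single circuit and the source is a cycle. Thus an aperiodic source has $s(L)\ge1$ and $p(L)\ge L+1$. If $s(L)=1$, there is exactly one right special vertex and exactly one left special vertex, and the corresponding degrees are $2$.

Let $\tau$ be the substitution $0\mapsto01$, $1\mapsto0$. Its fixed point is the Fibonacci word $\mathbf F=0100101001001\ldots$ We use the following standard facts \cite[Chapter 2]{Lothaire}. The word $\mathbf F$ has $L+1$ factors of length $L$, and each recurs with bounded gaps and has a uniform frequency. The two letters have frequency ratio $\varphi$. In every factor, the number of $1$'s differs by at most one from the length times the frequency of $1$.

\begin{definition}
An aperiodic source is \emph{golden} if its frequencies are those of $\psi(\mathbf F)$, where $\psi$ replaces $0$ and $1$ by nonempty words over $\mathcal A$. An aperiodic source has \emph{low variance} if $\sigma_L^2\le cL^2$ for all sufficiently large $L$.
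\end{definition}

We shall prove that these two notions coincide.

\section{Mean, variance and the round trip lemma for blocks}\label{sec:mean}

We write $\E[\,\cdot\,;w]$ for the integral over the event that $w$ occurs at $0$.

\begin{lemma}[Round trip lemma \cite{Kac,GB}]\label{l:kac}
Every $L$-block $w$ of a source satisfies $\E[\Delta_0^L;w]=1$. Hence $\E\Delta_0^L=p(L)$ and $\M_2(L)=p(L)^2+\sigma_L^2$.
\end{lemma}

\begin{proof}
By stationarity, the probability that $w$ occurs at $0$ with $\Delta_0^L>i$ is the probability that the last occurrence of $w$ at a nonpositive position is at $-i$. Sum over $i\ge0$.
\end{proof}

With sums over all $L$-blocks, put
$$S(L):=\sum_w\frac1{f(w)},\qquad H(L):=-\sum_wf(w)\ln f(w)\le\ln p(L).$$
Also put $d(x,y):=x/y+y/x-2\ge0$.

\begin{lemma}
Suppose $\sigma_L^2$ is finite. Then
\begin{equation}\label{e:pairs}
\sigma_L^2\ \ge\ S(L)-p(L)^2=\sum_{\{v,w\}}d(f(v),f(w)),
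\end{equation}
where the sum is over unordered pairs of $L$-blocks. If at least $k$ of the $L$-blocks have frequency $1/r$, where $k>0$ is real, then
\begin{equation}\label{e:class}
(r-k)\,\sigma_L^2\ \ge\ k\,(r-p(L))^2.
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{l:kac} and Cauchy--Schwarz give $\E[(\Delta_0^L)^2;w]\ge1/f(w)$, so $\M_2(L)\ge S(L)$. The identity in \eqref{e:pairs} follows by expanding $S(L)\sum_vf(v)$.

It suffices to prove \eqref{e:class} when $k$ is the exact number of such blocks. The event that one of them occurs at $0$ has probability $q=k/r$. Its indicator has covariance $q(r-p(L))$ with $\Delta_0^L$. Hence $q^2(r-p(L))^2\le q(1-q)\sigma_L^2$.
\end{proof}

\section{The splitting lemma and the number of blocks}\label{sec:split}

Let $\lambda:=\frac32\ln2=1.03972\ldots$ and $\varepsilon:=0.0085$. A \emph{split} replaces a positive number $m$, the \emph{whole}, by two positive \emph{parts} $m_1,m_2$ with sum $m$. Given $P>0$, its \emph{cost} is
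$$K:=\frac1{2P}\Big(\frac1{m_1}+\frac1{m_2}-\frac1m\Big)+\lambda P\,\big(m\ln m-m_1\ln m_1-m_2\ln m_2\big).$$
Call a number $m'$ \emph{central} if $0.76\le1/(Pm')\le1.185$.

\begin{lemma}[Splitting lemma]\label{l:split}
Every split has $K\ge2\lambda$. If its whole or one of its parts is central, then $K\ge2\lambda+\varepsilon$.
\end{lemma}

\begin{proof}
Write $m_1=m(1+\delta)/2$ and $m_2=m(1-\delta)/2$ with $|\delta|<1$. Put $\rho:=1/(Pm(1-\delta^2))$. The first term of $K$ equals $\rho(3+\delta^2)/2$. The bracket in the second term is $m$ times
\begin{align*}
\ln2-\sum_{i\ge1}\frac{\delta^{2i}}{2i(2i-1)}&\ge\ln2-\tfrac12\delta^2-(\ln2-\tfrac12)\delta^4\\
&=(1-\delta^2)\big(\ln2+(\ln2-\tfrac12)\delta^2\big).
\end{align*}
Since $\lambda(\ln2-\frac12)>\frac15$ and $\rho/2+1/(5\rho)>0.63$, we get
\begin{equation}\label{e:pen}
K-2\lambda\ \ge\ \tfrac32\rho\,\zeta^2+0.63\,\delta^2,\qquad \zeta:=1-\frac{\ln2}\rho .
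\end{equation}
This proves the first claim.

The term $\frac32\rho\zeta^2$ decreases for $\rho<\ln2$ and increases for $\rho>\ln2$. It exceeds $0.0088$ at $\rho=0.63$ and at $\rho=0.76$. So we may assume $0.63<\rho<0.76$. Then the whole is not central, because $1/(Pm)\le\rho$.

Suppose that a part, say $m_1$, is central. Then $2\rho(1-\delta)=1/(Pm_1)\le1.185$, and therefore
$$\delta\ln2-0.5925\,\zeta\ge\ln2-0.5925>0.1.$$
By Cauchy--Schwarz and \eqref{e:pen},
$$0.01<\big(0.63\,\delta^2+0.945\,\zeta^2\big)\Big(\frac{(\ln2)^2}{0.63}+\frac{0.5925^2}{0.945}\Big)\le1.14\,(K-2\lambda).$$
Hence $K-2\lambda>0.0087$.
\end{proof}

The list of frequencies of the $(L+1)$-blocks arises from that of the $L$-blocks by $s(L)$ splits: divide each vertex of $G_L$ among its outgoing edges, one edge at a time. Call these the \emph{right splits}. Using incoming edges instead gives $s(L)$ \emph{left splits}. Each of the two families has total cost
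\begin{equation}\label{e:total}
\frac{S(L+1)-S(L)}{2P}+\lambda P\,\big(H(L+1)-H(L)\big).
\end{equation}

\begin{lemma}\label{l:slow}
A source with low variance has $p(L+1)/p(L)\to1$.
\end{lemma}

\begin{proof}
The conditional entropies $H(L+1)-H(L)$ decrease to a limit $\eta\ge0$. We first show that $\eta=0$. Otherwise $p(L)\ge e^{\eta L}$.

Put $U:=\Delta_0^L$ and $V:=\Delta_1^L$. The $(L-1)$-block at position $1$ recurs at $1+U$ and at $1+V$. So
\begin{equation}\label{e:UV}
U\ne V\quad\Longrightarrow\quad\min\big(\Delta^{L-1}_{1+U},\Delta^{L-1}_{1+V}\big)\le|U-V|.
\end{equation}
Shifting $X$ by $\Delta_0^L$ preserves its law, since on the cylinder of each $L$-block this is the first return map. Hence both distances in the minimum have the law of $\Delta_0^{L-1}$.

All the standard deviations involved are $O(L)$. By Chebyshev's inequality, with probability tending to one, both distances exceed $p(L-1)/2$ while $|U-V|$ does not. By \eqref{e:UV} we then have $U=V$, and so $\Delta_0^{L+1}=\Delta_0^L$. With probability at least $7/9$, each of these last two variables is within three standard deviations of its mean. Thus $s(L)\le3\sigma_L+3\sigma_{L+1}=O(L)$ for large $L$, which contradicts exponential growth. So $\eta=0$.

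Now fix $M>0$ and take $P=Mp(L+1)$. By \eqref{e:pairs}, $S(L+1)\le2p(L+1)^2$ for large $L$. Lemma \ref{l:split} and \eqref{e:total} give
$$2\lambda\frac{s(L)}{p(L+1)}\le\frac1M+\lambda M\big(H(L+1)-H(L)\big).$$
Let $L\to\infty$, and then $M\to\infty$.
\end{proof}

\begin{lemma}\label{l:two}
A source with low variance has $\liminf p(L)/L<2$.
\end{lemma}

\begin{proof}
Suppose instead that $L/p(L)\le\frac12+o(1)$. Let $L$ be large, and write $p=p(L)$, $P=p(L+1)$ and $s=P-p$.

\emph{Some edge of $G_L$ has central frequency.} Let $Z:=1/(Pf(e))$, where $e$ is the random $(L+1)$-block at $0$. Then $\E Z=1$, and by \eqref{e:pairs}
$$\operatorname{Var}Z=S(L+1)/P^2-1\le c/4+o(1)=0.04375+o(1).$$
If $Z$ avoided $[0.76,1.185]$, we would have $\E(Z-0.76)(Z-1.185)\ge0$. This says $\operatorname{Var}Z\ge0.24\cdot0.185=0.0444$, which is false.

\emph{Two splits have extra cost.} Take an edge of central frequency $m'$ and walk forward to the first special vertex. All edges on the way have frequency $m'$. If that vertex is left special, then $m'$ is a part of a left split. Otherwise the vertex is right special and has frequency $m'$, so $m'$ is the whole of a right split. Walking backward, we find likewise that $m'$ is a part of a right split or the whole of a left split. The two splits so found are different, since a part is smaller than its whole.

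Apply Lemma \ref{l:split} to all $2s$ splits and divide by $2P$. By \eqref{e:total},
\begin{equation}\label{e:step}
\frac{S(L+1)-S(L)}{2P^2}+\lambda\big(H(L+1)-H(L)\big)\ \ge\ 2\lambda\frac sP+\frac\varepsilon P .
\end{equation}

\emph{Summation.} Sum over $L_0\le L<T$, with $L_0$ large and fixed and $T\to\infty$. Put
$$I:=\sum\frac sP,\qquad J:=\sum\frac Lp\cdot\frac sP=\sum L\Big(\frac1p-\frac1P\Big)=\sum\frac1P+O(1).$$
By Lemma \ref{l:slow}, $I\sim\ln p(T)\to\infty$. Hence $H(T)\le I+o(I)$. Also $J\le I/2+o(I)$.

Next, $S(L)/p^2\le1+cL^2/p^2$ is bounded, and $1-p^2/P^2\le2s/P$. Summation by parts gives
$$\sum\frac{S(L+1)-S(L)}{2P^2}=O(1)+\sum\frac{S(L)}{2p^2}\Big(1-\frac{p^2}{P^2}\Big)\le I+\frac c2J+o(I).$$
So \eqref{e:step} yields
$$(\lambda-1)I\le(c/2-\varepsilon)J+o(I)\le0.0395\,I+o(I).$$
This is impossible, since $\lambda-1>0.0397$.
\end{proof}

\section{Junctions and the Euclidean algorithm}\label{sec:euclid}

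\begin{definition}
A length $\ell\ge1$ is a \emph{junction} if $s(\ell-1)=1$ and the left and right special vertices of $G_{\ell-1}$ coincide.
\end{definition}

At a junction, $G_{\ell-1}$ consists of two loops $A$ and $B$ through one vertex. Let $a$ and $b$ be their numbers of edges, and let $x$ and $y$ be the frequencies of their edges. Then
$$n:=a+b=p(\ell),\qquad ax+by=1.$$
We also write $A$ and $B$ for the words spelled by the first symbols of these edges. The source is a concatenation of the two loops, and its $(\ell+t)$-blocks are the paths of $t+1$ edges that occur in the concatenation. The successions $AB$ and $BA$ have a common frequency $z>0$. The successions $AA$ and $BB$ have frequencies $x-z$ and $y-z$.

A block has \emph{type} $A$ (or $B$, $AA$, and so on) if its set of occurrences is a fixed translate of that of the loop or succession named. The contribution of a block to $\M_2$ depends only on its type.

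\begin{lemma}\label{l:four}
Let $\ell$ be a junction at which both $AA$ and $BB$ occur. Suppose that $a\le b$ and that $\sigma^2_{\ell+a}$ is finite, and put $\alpha:=a/n$. Then
\begin{equation}\label{e:interp}
\sigma_{\ell+t}^2=\Big(1-\frac ta\Big)\sigma_\ell^2+\frac ta\,\sigma_{\ell+a}^2+4t(a-t)\qquad(0\le t\le a),
\end{equation}
and
\begin{equation}\label{e:g}
\frac{\sigma_\ell^2+\sigma_{\ell+a}^2+2a^2}{an}\ \ge\ g(\alpha):=2\sqrt{2.64-2.28\alpha}-1.16+0.32\alpha .
\end{equation}
\end{lemma}

\begin{proof}
For $0\le t\le a$, a path of $t+1$ edges meets at most two successive loops. So there are $a-t$ blocks of type $A$, $b-t$ of type $B$, and $t$ of each of the types $AA,AB,BA,BB$. Thus $\M_2(\ell+t)$ is affine in $t$ and $p(\ell+t)=n+2t$. This gives \eqref{e:interp}.

Write $x=(1+u)z$ and $y=(1+v)z$, and let $\nu:=\min(u,v)>0$. Note that $1/z=n+ua+vb$. An edge of $A$ has distance $a$ on an event of probability $uz$. Its other occurrences have probability $z$, and by Lemma \ref{l:kac} their mean distance is $n+vb$. So this edge contributes at least $zb^2(u+v^2)$ to $\sigma_\ell^2$. The same holds for $B$ with the roles exchanged. Hence
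\begin{align*}
\sigma_\ell^2&\ge abz\big(b(u+v^2)+a(v+u^2)\big)\\
&\ge ab\nu z\big(b(1+v)+a(1+u)\big)=ab\nu .
\end{align*}

At length $\ell+a$ we have three disjoint groups of blocks: $b-a$ of frequency $(1+v)z$, $2a$ of frequency $z$, and $a$ of frequency $\nu z$. By \eqref{e:pairs} and $v\ge\nu$,
$$\sigma_{\ell+a}^2\ge a(b-a)\Big(\frac{2\nu^2}{1+\nu}+\frac1{\nu(1+\nu)}\Big)+2a^2\Big(\nu+\frac1\nu-2\Big).$$
Adding the two bounds, we obtain
$$\frac{\sigma_\ell^2+\sigma_{\ell+a}^2}{an}\ge3(1-\alpha)\nu+\frac1\nu-2+\frac{1-2\alpha}{1+\nu}.$$
The tangent at $\nu=2/3$ gives $1/(1+\nu)\ge0.84-0.36\nu$. So the right side is at least $(2.64-2.28\alpha)\nu+1/\nu-1.16-1.68\alpha$. Minimizing over $\nu$ gives \eqref{e:g}.
\end{proof}

When only one of $AA$ and $BB$ occurs, the graph performs a subtraction step of Euclid's algorithm, as in \cite{AR}.

\begin{lemma}\label{l:euclid}
Suppose $s(L)=1$ for all $L\ge L_0$. Then there are arbitrarily large junctions. At each junction $\ell\ge L_0$, exactly one of $AA$ and $BB$ occurs. Name the loops so that $AA$ occurs. Then $\xi:=x/y>1$, and the following hold.
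\begin{enumerate}
\item The number $k\ge1$ of loops $A$ between a loop $B$ and the next one has mean $\xi$, and
\begin{equation}\label{e:junction}
\sigma_\ell^2=\frac{ab}{a\xi+b}\Big(b(\xi-1)+a\,\E(k-1)^2\Big).
\end{equation}
\item The length $\ell+a$ is a junction. Its loops spell $A$ and $AB$, and have frequencies $x-y$ and $y$.
\item If $\M_2(\ell+a)$ is finite, then $\M_2$ is affine on $[\ell,\ell+a]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose the two special vertices of $G_L$ differ, where $L\ge L_0$. Consider the forced path from the left special vertex to the right special one. Its first edge is a left special $(L+1)$-block and its last edge is a right special one. So the corresponding path in $G_{L+1}$ is one edge shorter, and eventually a junction is reached.

At a junction, $s(\ell)=1$ means that exactly three of the four successions occur. If $BB$ is missing, then $y=z<x$.

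An edge of $B$ has distance $b+ka$, so Lemma \ref{l:kac} gives $\E k=\xi$. This edge contributes $ya^2\E(k-1)^2$ to the variance. An edge of $A$ has distance $a$ with probability $x-y$ and distance $n$ with probability $y$, so it contributes $(x-y)b^2$. Since $1/y=a\xi+b$, this proves (1).

Let $0\le t\le a$. A path of $t+1$ edges that starts in $B$ is forced. A path that starts on one of the last $t$ edges of $A$ has two continuations, into $A$ or into $BA$. Every $B$ is preceded by $A$. So there are $a-t$ blocks of type $A$, $b+t$ of type $B$ and $t$ of type $AA$, which proves (3). For $t=a-1$ the only block of type $A$ is the entire loop, and it is both left and right special. The words between its successive starting points are $A$ and $AB$, which proves (2).
\end{proof}

\begin{lemma}\label{l:value}
In the setting of Lemma \ref{l:euclid}, suppose that $\xi=\varphi$ at some junction $\ell\ge L_0$. Then the source is golden and $\limsup\sigma_L^2/L^2=\gamma$.
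\end{lemma}

\begin{proof}
Since $1/(\varphi-1)=\varphi$, the ratio is $\varphi$ at each of the successive junctions given by Lemma \ref{l:euclid}(2). The loops evolve by
$$A_{i+1}=A_iB_i,\qquad B_{i+1}=A_i .$$
This is the ESA recursion with all quotients one. If $\psi(0)=A_0$ and $\psi(1)=B_0$, then $A_i=\psi(\tau^i(0))$. So for every $i\ge1$ the source is a concatenation of the prefixes $A_i$ and $A_{i-1}$ of $\psi(\mathbf F)$. Letting $i\to\infty$ shows that it has the frequencies of $\psi(\mathbf F)$.

The succession $B_{i+1}B_{i+1}$ does not occur, so $k\in\{1,2\}$ and $\E(k-1)^2=\varphi-1$. Also $a/b\to\varphi$. By \eqref{e:junction}, along the junctions,
$$\frac{\M_2(\ell)}{n^2}\to\kappa:=1+\frac1{\varphi^3\sqrt5}=\frac4{\varphi\sqrt5}.$$
From one junction to the next, $p(L)$ grows linearly from $n$ to $(\varphi+o(1))n$, and $\M_2$ is affine. With $q:=p(L)/n$, this gives uniformly
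$$\frac{\M_2(L)}{p(L)^2}=\kappa\,\frac{(1+\varphi)q-\varphi}{q^2}+o(1).$$
The main term is largest at $q=2/\varphi\in[1,\varphi]$, where it equals $\kappa\varphi^3/4=1+\gamma$. Finally, $p(L)\sim L$.
\end{proof}

\begin{corollary}\label{c:golden}
Every golden source has $\limsup\sigma_L^2/L^2\le\gamma$.
\end{corollary}

\begin{proof}
Lemma \ref{l:value} applies to $\mathbf F$ itself, with $\ell=1$. Thus $\mathbf F$ has $\limsup\M_2(L)/L^2=1+\gamma$.

For a general $\psi$, there are constants $\omega>0$ and $D$ such that $\big||\psi(w)|-\omega|w|\big|\le D$ for all factors $w$ of $\mathbf F$. Fix an integer $M\ge1$ and put $L':=\lceil(L+D)/\omega\rceil+M$. Suppose position $j$ of $\psi(\mathbf F)$ lies in the image of one of the positions $i,\dots,i+M-1$ of $\mathbf F$. Then the $L$-block at $j$ lies inside the image of the $L'$-block at $i$. Hence
$$\Delta_j^L(\psi(\mathbf F))\le\omega\,\Delta_i^{L'}(\mathbf F)+D.$$
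Each large $j$ is paired in this way with $M$ values of $i$, and each $i$ with at most $M\omega+D$ values of $j$. Squaring and averaging, we find that $\psi(\mathbf F)$ has
$$\limsup\frac{\M_2(L)}{L^2}\le\Big(1+\frac D{M\omega}\Big)(1+\gamma).$$
Let $M\to\infty$, and use $p(L)>L$.
\end{proof}

\section{Optimality among aperiodic sources}\label{sec:opt}

In the next three lemmas the source has low variance. By Lemma \ref{l:two},
$$\theta:=\limsup_{L\to\infty}\frac L{p(L)}\in\Big(\frac12,1\Big].$$
We first show that a very short loop would have caused a large variance at an earlier length.

\begin{lemma}\label{l:short}
Along any sequence of junctions $\ell\to\infty$ with $\ell/p(\ell)\to\theta$, we have $\liminf\min(a,b)/n>\theta/4$.
\end{lemma}

\begin{proof}
Suppose that $a\le(\theta/4+o(1))n$ along a subsequence. Then $b\ge(3/4-o(1))n$. Put $r:=1/y$. Applying \eqref{e:class} to the edges of $B$ gives $b(r-n)^2\le(r-b)cn^2$. If $r\le5n/6$, this implies $1/48\le c/12+o(1)$, which is false. So $r>5n/6$ for large $\ell$.

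Let $L$ be the largest length with $p(L)\le n/2$. By Lemma \ref{l:slow}, $p(L)\sim n/2$. By the definition of $\theta$,
$$L\le(\theta/2+o(1))n,\qquad t:=\ell-L\ge(\theta/2-o(1))n.$$
Group the $\ell$-blocks into $p(L)$ classes according to their prefixes of length $L$. At least $p(L)-a>0$ classes contain no edge of $A$.

Let $w$ be the special vertex of $G_{\ell-1}$. For $i\le\min(t,b)$, the prefix of length $L$ of the $i$th edge of $B$ lies inside $w$. The periodic word obtained by going around $A$ forever begins with $w$, and all its factors of length $\ell$ are edges of $A$. So that prefix is also a prefix of an edge of $A$.

It follows that $t<b$, and that the classes without an edge of $A$ have at most $b-t$ members in total. The number of them with exactly one member is therefore at least
$$2(p(L)-a)-(b-t)=2p(L)-n-a+t\ \ge\ (\theta/4-o(1))n .$$
Each such class is an $L$-block of frequency $1/r$.

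Apply \eqref{e:class} with $k=(\theta/4-o(1))n$. The expression $(r-p(L))^2/(r-k)$ increases with $r$ for $r>p(L)>k$, so we may replace $r$ by $5n/6$. We get
$$\frac{\sigma_L^2}{L^2}\ge\frac{(\theta/4)(1/3)^2}{(5/6-\theta/4)(\theta/2)^2}-o(1)=\frac1{9\theta(5/6-\theta/4)}-o(1)\ge\frac4{21}-o(1).$$
Since $4/21>c$ and $L\to\infty$, this is a contradiction.
\end{proof}

\begin{lemma}\label{l:one}
We have $s(L)=1$ for all large $L$.
\end{lemma}

\begin{proof}
Suppose that $s(L)\ge2$ infinitely often. We first find junctions to which Lemmas \ref{l:four} and \ref{l:short} both apply.

Take lengths $L\to\infty$ with $p(L)/L\to1/\theta<2$. For each, let $L'\le L$ be least such that $s\ge2$ on $[L',L)$. Then
$$L'\le p(L')\le p(L)-2(L-L').$$
Hence $L'\ge2L-p(L)\to\infty$ and $p(L')/L'\le p(L)/L$. Let $\ell\ge L'$ be the first length with $s(\ell)\ge2$. Steps with $s=1$ decrease the ratio of $p$ to the length, so $p(\ell)/\ell\le p(L)/L$. Therefore $\ell/p(\ell)\to\theta$.

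By construction $s(\ell-1)=1$. Let $w$ be the right special $(\ell-1)$-block. Every right special $\ell$-block ends in $w$ and has exactly two right extensions. Since $s(\ell)\ge2$, there are two such blocks. Thus $w$ is left special, $\ell$ is a junction, and both $AA$ and $BB$ occur.

Name the loops so that $a\le b$, and pass to a subsequence with $a/n\to\alpha$. By Lemma \ref{l:short}, $\theta/4<\alpha\le1/2$. Take $t=\lfloor a/2\rfloor$ in \eqref{e:interp} and use \eqref{e:g}. The bound $\sigma^2_{\ell+t}\le c(\ell+t)^2$ gives, in the limit,
\begin{equation}\label{e:contra}
g(\alpha)\le\frac{2c\,(\theta+\alpha/2)^2}{\alpha}.
\end{equation}
On $[0,1/2]$ the function $g$ is decreasing and concave, with $g(1/4)>1.79$ and $g(1/2)>1.44$.

If $\alpha\le1/4$, then $\theta<4\alpha$ bounds the right side of \eqref{e:contra} by $40.5\,c\,\alpha<1.78<g(\alpha)$.

If $\alpha\ge1/4$, the right side is at most $2c(1/\alpha+1+\alpha/4)$. This function is convex. It is less than $1.78$ at $1/4$ and less than $1.10$ at $1/2$. So it lies strictly below $g$ on $[1/4,1/2]$.

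In both cases \eqref{e:contra} fails.
\end{proof}

\begin{lemma}\label{l:phi}
There are arbitrarily large junctions with $\xi=\varphi$.
\end{lemma}

\begin{proof}
By Lemma \ref{l:one}, $\theta=1$ and Lemma \ref{l:euclid} applies. As there, let $A$ be the more frequent loop. Call a junction \emph{leading} if $a>b$. The step in Lemma \ref{l:euclid}(2) subtracts $y$ from $x$, and produces a leading junction as soon as the difference is less than $y$. So leading junctions occur arbitrarily late.

At a large leading junction, Lemma \ref{l:short} gives $\beta:=b/a\in(1/3,1)$. Every integer $k$ satisfies $(k-1)^2\ge3k-5$. So \eqref{e:junction} gives
$$\frac{\sigma_\ell^2}{n^2}\ge\frac\beta{(1+\beta)^2}\cdot\frac{\beta(\xi-1)+3\xi-5}{\xi+\beta}.$$
The first factor is at least $3/16$. If $\xi\ge2.4$, the second exceeds $0.95$, because
$$\beta(\xi-1.95)+2.05\,\xi-5\ge0.15+4.92-5>0.$$
As $0.95\cdot3/16>c$, every large leading junction has $\xi<2.4$.

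If $2<\xi<2.4$, two steps produce a leading junction with ratio $1/(\xi-2)>2.5$, which we have just excluded. If $\xi=2$, one step produces equal frequencies, contrary to Lemma \ref{l:euclid}. Hence $1<\xi<2$, and the next junction is again leading, with ratio $1/(\xi-1)$. By induction, all partial quotients of $\xi$ equal one.
\end{proof}

\begin{theorem}\label{th:main}
Consider an aperiodic source over a finite alphabet. If it is golden, then
$$\limsup_{L\to\infty}\frac{\sigma_L^2}{L^2}=\frac{3\sqrt5-5}{10}.$$
Otherwise this upper limit is at least $7/40$.
\end{theorem}

\begin{proof}
If the upper limit is less than $7/40$, the source has low variance. By Lemmas \ref{l:one}, \ref{l:phi} and \ref{l:value}, it is golden and the upper limit is $\gamma$. By Corollary \ref{c:golden}, every golden source falls under this case.
\end{proof}

\section{Applications}\label{sec:app}

In the language of moments, the Morse--Hedlund theorem bounds the first moment, and all Sturmian sequences attain the bound. The second moment separates them.

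\begin{corollary}
Every aperiodic source over a finite alphabet satisfies
$$\limsup_{L\to\infty}\frac{\M_2(L)}{L^2}\ge\frac{\varphi^2}{\sqrt5},$$
with equality exactly when it is golden.
\end{corollary}

\begin{proof}
Use Theorem \ref{th:main} with $\M_2(L)=p(L)^2+\sigma_L^2$ and $p(L)>L$. A golden source has low variance, so $p(L)\sim L$ by Lemma \ref{l:one}.
\end{proof}

We now return to finite cycles. A cycle is \emph{primitive} if it is not a repetition of a shorter one.

\begin{corollary}\label{c:cycles}
Fix a finite alphabet $\mathcal A$ with at least two symbols.
\begin{enumerate}
\item For every $c'<\gamma$ and $L_0\ge1$ there is $L_1$ such that every primitive cycle of length greater than $L_1$ has $\sigma_L^2>c'L^2$ for some $L\in[L_0,L_1]$.
\item For every $c'>\gamma$ there is $L_0$ with the following property. For each $L_1$, all sufficiently long ESA cycles whose multiplicities are consecutive Fibonacci numbers have $\sigma_L^2<c'L^2$ for all $L\in[L_0,L_1]$. These cycles are primitive.
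\end{enumerate}
\end{corollary}

\begin{proof}
(1) Otherwise there are primitive cycles $C_i$ of length greater than $i$ with $\sigma_L^2\le c'L^2$ for $L_0\le L\le i$. Pass to a subsequence along which all word frequencies converge. The limits define a stationary sequence $X$.

Fix $L\ge L_0$. For $i\ge L$, the cycle $C_i$ has $\M_2(L)\le M:=|\mathcal A|^{2L}+c'L^2$. By \eqref{e:pairs}, each of its $L$-blocks has frequency at least $1/M$. So for large $i$ it has the same $L$-blocks as $X$. In a primitive cycle, $p$ increases strictly until it equals the length of the cycle. Hence $X$ has $p(L)\ge L+1$.

In $C_i$, the probability that a given $L$-block $w$ starts at none of $T$ consecutive positions is
$$\E[\max(\Delta_0^L-T,0);w]\le M/T.$$
This bound passes to $X$. Thus $X$ is a source, and it is aperiodic. By Fatou's lemma its $\M_2(L)$ is at most the lower limit of those of the $C_i$, and the means agree for large $i$. So $X$ has $\sigma_L^2\le c'L^2$ for all $L\ge L_0$, contradicting Theorem \ref{th:main}.

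(2) For consecutive Fibonacci multiplicities $[2,1],[3,2],[5,3],\dots$ the quotients are $1,\dots,1,2$, so the ESA returns a cycle $\tau^i(001)$. It is primitive because the multiplicities are coprime. Since $001001$ occurs in $\mathbf F$, every block of this cycle that is no longer than the cycle is a factor of $\mathbf F$. Factors of $\mathbf F$ have bounded gaps and uniform frequencies. Hence, for fixed $L$, the variance $\sigma_L^2$ of the cycle tends to that of $\mathbf F$ as $i\to\infty$. Now choose $L_0$ by applying Theorem \ref{th:main} to $\mathbf F$.
\end{proof}

\begin{remark}
We do not claim that $7/40$ is the second smallest value of the upper limit, and the proof of Corollary \ref{c:cycles} gives no explicit bound on $L_1$. We also leave open whether golden sources remain optimal when $\sigma_L^2$ is divided by $p(L)^2$ instead of $L^2$.
\end{remark}

\end{document}
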